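\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OL}{\mathcal{O}_{\Lambda}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Practical Sharpness-Aware Minimization\\ Cannot Be Accelerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) evaluates the gradient at $x+\rho\nabla f(x)/\|\nabla f(x)\|$ and passes it to a base optimizer, such as momentum or Adam. Si and Yun showed that normalization and a constant $\rho$ slow SAM down when the base optimizer is gradient descent with a constant step size. We ask how fast SAM can be with the \emph{best} deterministic base optimizer. On strongly convex functions with condition number $\kappa$ and Lipschitz Hessian, the optimal dimension-free linear rate is exactly $\frac{\kappa-1}{\kappa+1}$, for every $\rho>0$: each slower rate is attainable, and each faster rate fails once the Lipschitz constant of the Hessian is large enough. This is the rate of plain gradient descent, whereas exact gradients allow $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. On $\beta$-smooth convex functions with a minimizer within distance $R$, every base optimizer has worst-case error $\Omega\big(\beta R^2/(T\min\{T,T_\rho\})\big)$ after $T$ steps, where $T_\rho=\max\{1,(R/\rho)^{2/3}\}$. Consequently, Nesterov's $1/T^2$ rate is attainable if and only if $T=\cO(T_\rho)$, and no base optimizer beats $1/T$ when $\rho$ is fixed.
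\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM)~\cite{foret} is a widely used way to steer training toward flat minima. It is implemented as a wrapper. At the current point $x_t$, SAM moves a distance $\rho$ along the normalized gradient, computes a second gradient there, and gives this vector to a \emph{base optimizer} in place of $\nabla f(x_t)$. The user chooses the base optimizer. Momentum and Adam are standard, and matrix methods such as Muon have also been used~\cite{muon}.

Si and Yun~\cite{siyun} studied SAM with gradient normalization and a constant $\rho$, which they call \emph{practical} SAM. On smooth strongly convex functions, they proved a rate of $\tilde\Theta(1/T^2)$, far slower than that of gradient descent (GD). Their lower bound is a minimax statement over SAM's hyperparameters, with the base optimizer fixed to constant-step GD. It does not tell us how much of the slowdown is due to SAM and how much to that base optimizer. A better one might recover the accelerated rates of Polyak and Nesterov. We show that none does, and we determine what is lost.

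\begin{table}[h]
\centering\small
\caption{Best dimension-free guarantees over all deterministic base optimizers. In the first row, $M$ is the Lipschitz constant of the Hessian. In the second, $T_\rho=\max\{1,(R/\rho)^{2/3}\}$.}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{@{}llccc@{}}
\toprule
Function class & Measure & Exact gradients & SAM, any $\rho>0$ & Reference\\
\midrule
Strongly convex & linear rate as $M\to\infty$ & $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ & $\frac{\kappa-1}{\kappa+1}$ & Corollary~\ref{cor:rate}\\
Convex & $f(x_T)-f^*$ & $\Theta\big(\frac{\beta R^2}{T^2}\big)$ & $\Omega\big(\frac{\beta R^2}{T\min\{T,T_\rho\}}\big)$ & Theorem~\ref{thm:cvx}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Our Contributions}

We treat SAM as an oracle and allow the base optimizer unlimited memory and computation.
\begin{itemize}
\item For smooth strongly convex functions, every base optimizer needs $\Omega(\kappa\log(1/\epsilon))$ steps to reach a small error $\epsilon$ (Theorem~\ref{thm:lb}). With exact gradients, $\cO(\sqrt\kappa\log(1/\epsilon))$ steps suffice.
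\item For functions with a Lipschitz Hessian, we construct a matching base optimizer (Theorem~\ref{thm:ub}). The two theorems identify the optimal linear rate, including its constant (Corollary~\ref{cor:rate}). In effect SAM squares the condition number, which exactly cancels the gain from acceleration.
\item For smooth convex functions, we prove an $\Omega(1/T)$ lower bound at every fixed $\rho$ (Theorem~\ref{thm:cvx}). It shows that $\rho\asymp R/T^{3/2}$ is the largest perturbation size compatible with Nesterov's rate (Corollary~\ref{cor:threshold}).
\end{itemize}

\subsection{Related Works: Convergence of SAM and Limits of Acceleration}

The closest work is that of Si and Yun~\cite{siyun}, whose \emph{virtual gradient map} is our oracle. Other analyses of normalized SAM on convex functions give convergence to a neighborhood of the minimizer~\cite{dai}, convergence under diminishing step sizes~\cite{khanh}, and error $\cO(\beta R^2/T+\beta\rho^2)$~\cite{schliserman}. Adly and Le~\cite{adly} study error floors in the nonconvex case. These results all concern specific update rules. We know of no earlier lower bound that covers every base optimizer and exceeds the classical bounds for exact gradients. Bartlett, Long and Bousquet~\cite{bartlett} analyze SAM on quadratics, where the squared Hessian appears in the update. Quadratics cannot give our lower bound, as explained in Section~\ref{sec:intuition}.

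Devolder, Glineur and Nesterov~\cite{dgn} introduced a class of inexact oracles that includes gradients at shifted points, and proved that accelerated methods must accumulate errors on that class. Their impossibility argument uses nonsmooth functions, so it does not cover SAM on a smooth function. We do use their upper bound. Acceleration is also known to be impossible under relative smoothness~\cite{dragomir,aguirre}. There the function class is enlarged, whereas we keep the classical classes and change the oracle.

Our lower bounds use the resisting oracle of Nemirovski and Yudin~\cite{ny}, the tridiagonal matrices of Nesterov~\cite{nesterov}, and smoothed maxima in the spirit of Guzm\'an and Nemirovski~\cite{gn}. Our upper bound borrows finite-difference Arnoldi iterations from Newton--Krylov methods~\cite{brownsaad}.

\subsection{Notation}

Norms are Euclidean or operator norms, and $[t]_+=\max\{t,0\}$. We write $V_j=\spn(e_1,\dots,e_j)$, with $V_0=\{0\}$. A minimizer of $f$ is denoted by $x^*$, and $f^*=f(x^*)$. The symbols $\cO$ and $\Omega$ hide universal constants.

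\section{SAM with a Base Optimizer: Preliminaries and Intuitions}

\subsection{SAM as an Oracle}

Let $u(x)=\nabla f(x)/\|\nabla f(x)\|$, with $u(x)=0$ at stationary points. The virtual gradient map of~\cite{siyun} is
\[
G_f(x)=\nabla f\big(x+\rho\,u(x)\big).
\]
For convex $f$, monotonicity of the gradient gives $\langle G_f(x),u(x)\rangle\ge\|\nabla f(x)\|$. The zeros of $G_f$ are therefore exactly the minimizers of $f$, so minimizing $f$ is the same task as finding a rest point of SAM.

\begin{definition}[Base Optimizer]
A \emph{base optimizer} is a deterministic rule, given for every dimension $d\ge2$, that produces points $x_0,x_1,\ldots\in\R^d$ such that $x_t$ is a function of $G_f(x_0),\dots,G_f(x_{t-1})$. The rule may depend on $\rho$ and on the parameters of the function class.
\end{definition}

This covers step size schedules, momentum, Adam, weight decay, and quasi-Newton methods. As in the usual implementation, the vector $\nabla f(x_t)$ is discarded. An optimizer that received it could ignore SAM altogether.

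\subsection{Function Classes}

A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Let $\cF(\beta,\mu,M,R)$ be the class of twice differentiable functions, in all dimensions $d\ge2$, such that
\[
\mu I\preceq\nabla^2f(x)\preceq\beta I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le M\|x-x'\|,\qquad \|x^*\|\le R.
\]
Throughout, we assume $\kappa=\beta/\mu\ge2$ and put
\[
q=\frac{\kappa-1}{\kappa+1}.
\]

\begin{definition}[Optimal Rate]
A base optimizer has \emph{rate} $p\in(0,1)$ on $\cF(\beta,\mu,M,R)$ if there is $C<\infty$ such that $\|x_t-x^*\|\le Cp^t$ for all $t$ and all $f$ in the class. The \emph{optimal rate} $p^*$ is the infimum of the rates of all base optimizers.
\end{definition}

With exact gradients ($\rho=0$), GD has rate $q$. The optimal rate is then $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for every finite $M$, by the classical lower bound~\cite{ny,nesterov} and the local convergence of the heavy-ball method~\cite{polyak}.

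\subsection{Why SAM Squares the Condition Number}\label{sec:intuition}

For $x\ne x^*$, write $u=u(x)$ and $y=x+\rho u$. The Jacobian of the oracle is
\begin{equation}\label{eq:jac}
DG_f(x)=\nabla^2f(y)\Big(I+\frac{\rho}{\|\nabla f(x)\|}(I-uu^\top)\nabla^2f(x)\Big).
\end{equation}
Near $x^*$ the second term dominates. The optimizer then sees a multiple of $B(I-uu^\top)A$, where $A$ is the Hessian at $x^*$ and $B$ is a Hessian at distance $\rho$ from it. The product $BA$ can have condition number $\kappa^2$, and the accelerated rate for condition number $\kappa^2$ is $q$.

Two obstacles separate this heuristic from a proof. A lower bound must stop the optimizer from isolating one of the factors. On a quadratic it can do so by querying far away, where the perturbation is negligible. An upper bound must deal with a matrix that is singular and nonsymmetric, so the usual theory of acceleration does not apply to it.

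Normalization is essential for this effect. The unnormalized map $x\mapsto\nabla f(x+\rho\nabla f(x))$ of~\cite{af} has the symmetric Jacobian $A+\rho A^2$ at $x^*$. Its condition number is at most $2\kappa$ when $\rho\le1/\beta$.

\section{Convergence Analysis Under Arbitrary Base Optimizers}

\subsection{Smooth and Strongly Convex Functions}

We begin with a lower bound that holds at every finite horizon.

\begin{theorem}\label{thm:lb}
There are universal constants $c,C>0$ with the following property. Let $\rho,R>0$ and $0<\gamma\le(\beta-\mu)/4$, and set
\[
r=\frac{c\gamma\rho}{\beta},\qquad M=\frac{C\beta^2}{\gamma\rho},\qquad q_\gamma=\frac{\beta-\mu-2\gamma}{\beta+\mu}.
\]
For every base optimizer, every $T\ge1$, and every $d\ge5T+1$, there is $f\in\cF(\beta,\mu,M,R)$ on $\R^d$ such that
\[
\|x_T-x^*\|\ \ge\ \tfrac12\min\{R,r\}\;q_\gamma^{\,T+T'}.
\]
Here $T'\le T$ is the number of indices $t<T$ with $\|x_t-x^*\|\ge r$.
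\end{theorem}

For example, take $\kappa\ge5$ and $\gamma=\mu$. Then every base optimizer suffers
\[
\|x_T-x^*\|\ \ge\ \tfrac12\min\Big\{R,\frac{c\rho}{\kappa}\Big\}\Big(1-\frac{4}{\kappa+1}\Big)^{2T}.
\]
The perturbation size enters only the prefactor, so the factor $\kappa$ in the iteration count is present for every $\rho>0$.

The proof is in Appendix~\ref{app:lb}. The hard function has a tridiagonal Hessian $B$ away from its minimizer, and Hessian $A\approx(\beta+\mu)I-\beta\mu B^{-1}$ near it. Both have condition number about $\kappa$, while $BA$ is again tridiagonal and has condition number about $\kappa^2$. The transition from $A$ to $B$ takes place within distance $\rho$ of the minimizer, where SAM's perturbed point never lands.

The next theorem shows that the rate $q$ can be approached.

\begin{theorem}\label{thm:ub}
For all $\rho>0$, all finite $M$ and $R$, and every $p\in(q,1)$, some base optimizer has rate $p$ on $\cF(\beta,\mu,M,R)$.
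\end{theorem}

The proof is in Appendix~\ref{app:ub}. It exploits the singularity of $B(I-uu^\top)A$: to first order, the kernel of this matrix is the direction from $x$ to $x^*$. The optimizer finds the kernel with a Krylov method. It then reads off the distance to $x^*$ from the factor $1/\|\nabla f(x)\|$ in~\eqref{eq:jac}. The method uses small finite differences and a long warm-up, and we offer it to establish tightness, not as a training recipe.

\begin{corollary}\label{cor:rate}
For all positive and finite $\rho$, $M$ and $R$, the optimal rate of SAM on $\cF(\beta,\mu,M,R)$ satisfies
\[
\frac{\kappa-1}{\kappa+1}-\cO\Big(\frac{\beta}{M\rho}\Big)\ \le\ p^*\ \le\ \frac{\kappa-1}{\kappa+1}.
\]
In particular, $p^*\to\frac{\kappa-1}{\kappa+1}$ as $M\to\infty$, for every $\rho>0$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:ub}. For the lower bound, put $\gamma=C\beta^2/(M\rho)$. If $\gamma>(\beta-\mu)/4$, then $\gamma>\beta/8$ and the bound is trivial. Otherwise, suppose an optimizer has rate $p$. Its iterates are within distance less than $r$ of $x^*$ from some time $t_0$ on, with $t_0$ independent of $f$ and $d$. So $T'\le t_0$ in Theorem~\ref{thm:lb}. Letting $T\to\infty$ gives $p\ge q_\gamma\ge q-2\gamma/\beta$.
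\end{proof}

An optimizer may also keep probing distant points and care only about its final output. Since $T'\le T$, Theorem~\ref{thm:lb} shows that this gains at most a factor of two in the exponent.

\subsection{Smooth and Convex Functions}

Without strong convexity, the loss of acceleration changes the exponent of $T$.

\begin{theorem}\label{thm:cvx}
Let $\beta,\rho,R>0$ and $T_\rho=\max\{1,(R/\rho)^{2/3}\}$. For every base optimizer, every $T\ge1$, and every $d\ge21T+1$, there is a $\beta$-smooth convex function $f$ on $\R^d$, with a minimizer of norm at most $R$, such that
\[
f(x_T)-f^*=\Omega\Big(\frac{\beta R^2}{T\min\{T,T_\rho\}}\Big).
\]
\end{theorem}

For $\rho\ge R$ this bound is $\Omega(\beta R^2/T)$, which plain GD matches with exact gradients. The proof is in Appendix~\ref{app:cvx}. It uses a smoothed maximum whose true gradient involves many undiscovered coordinates at once. The ascent step stretches the gaps between coordinates so much that the gradient at the perturbed point involves at most one of them.

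The horizon $T_\rho$ at which acceleration stops is sharp.

\begin{corollary}\label{cor:threshold}
On this class, some base optimizer guarantees error $\cO(\beta R^2/T^2)$ after $T$ steps if and only if $T=\cO(T_\rho)$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:cvx}. Sufficiency follows from this result of~\cite{dgn}. Suppose that an oracle $(\phi,g)$ satisfies
\[
0\le f(x')-\phi(x)-\langle g(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2+\delta\quad\text{for all }x,x'.
\]
Then the fast gradient method, which uses only $g$, has error $\cO(LR^2/T^2+T\delta)$. Take $y=x+\rho u(x)$, $g(x)=\nabla f(y)$, and $\phi(x)=f(y)+\langle\nabla f(y),x-y\rangle$. The hypothesis holds with $L=2\beta$ and $\delta=\beta\rho^2$. If $\rho\le R$ and $T=\cO(T_\rho)$, then $T\delta=\cO(\beta R^2/T^2)$. If $\rho>R$, then $T=\cO(1)$ and the output $0$ suffices.
\end{proof}

\paragraph{Remark: what else may the optimizer use?}
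The proofs of Theorems~\ref{thm:lb} and~\ref{thm:cvx} are unchanged if the optimizer is also told the function values and gradient norms at $x_t$ and at the perturbed point. They therefore cover Polyak-type step sizes~\cite{oikonomou}. They are also unchanged if the optimizer picks any perturbation size $\rho_t\ge\rho$ at each step. In particular, letting the perturbation size decay polynomially does not restore the $\sqrt\kappa$ rate on smooth strongly convex functions.

\section{Conclusions}

With normalization and a constant perturbation size, the vector that SAM computes does not carry enough information for acceleration, whatever is done with it. On strongly convex functions, the best base optimizer recovers the rate of plain GD and no more. On convex functions, acceleration lasts for about $(R/\rho)^{2/3}$ steps.

Three questions remain open. Our upper bound needs a Lipschitz Hessian, and we do not know whether the rate $q$ can be approached without one. We have no upper bound matching Theorem~\ref{thm:cvx} for $T\gg T_\rho$. Finally, our lower bounds are proved only for deterministic base optimizers.

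\appendix

\section{Proofs for Smooth and Strongly Convex Functions}

\subsection{A Rotation Lemma}

Both lower bounds use the following form of the resisting oracle~\cite{ny}.

\begin{lemma}\label{lem:rot}
Let $N\ge2T$, $d\ge N+T+1$, and $\bar r\in[0,\infty]$. Let $F$ be differentiable on $\R^N\times\R^{d-N}$. Suppose that for all $j\le2T-2$ and all $(x,w)\in V_j\times\R^{d-N}$,
\[
G_F(x,w)\in V_{j+2}\times\spn(w),\qquad\text{and}\qquad G_F(x,w)\in V_{j+1}\times\spn(w)\ \text{ if }\|(x,w)\|<\bar r.
\]
Then for every base optimizer there is an orthogonal matrix $U$ such that, on $f=F(U^\top\cdot)$,
\[
U^\top x_T\in V_k\times\R^{d-N},\qquad k=T+\#\{t<T:\|x_t\|\ge\bar r\}.
\]
\end{lemma}

\begin{proof}
We choose the orthonormal columns $a_1,\dots,a_N,b_0,\dots,b_{d-N-1}$ of $U$ as the optimizer runs. When $x_t$ is produced, suppose that $a_1,\dots,a_j$ and $b_0,\dots,b_{t-1}$ have been fixed, starting from $j=0$. Choose $b_t$ so that $x_t$ lies in the span of these vectors and $b_t$. Then $U^\top x_t=(x,w)$ is the same for every completion of $U$. Moreover, $x\in V_j$ and $w$ is supported on its first $t+1$ coordinates.

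If $t<T$, fix one more column $a_{j+1}$, and also $a_{j+2}$ if $\|x_t\|\ge\bar r$. The answer $G_f(x_t)=UG_F(x,w)$ involves only columns that are now fixed. It is therefore correct for every completion, and it determines $x_{t+1}$. After choosing $b_T$, complete $U$ arbitrarily.
\end{proof}

\subsection{Lower Bound (Proof of Theorem~\ref{thm:lb})}\label{app:lb}

Put $\mu'=\mu+\gamma$ and $\beta'=\beta-\gamma$, so that $q_\gamma=(\beta'-\mu')/(\beta'+\mu')\in(0,1)$. Let $N=4T$.

\paragraph{Step 1: two Hessians with a tridiagonal product.}
Let $J$ be the $d\times d$ matrix with $J_{i,i+1}=J_{i+1,i}=1$ for $i<N$, $J_{NN}=q_\gamma$, and all other entries zero. Then $\|J\|\le2$. Define
\[
B=\frac{\beta'+\mu'}{2}I-\frac{\beta'-\mu'}{4}J,\qquad A=(\beta'+\mu')I-\beta'\mu'B^{-1},\qquad D=A-B.
\]
The spectrum of $B$ lies in $[\mu',\beta']$. Also $BD=(B-\mu'I)(\beta'I-B)$ is a quadratic polynomial in $B$, and is positive semidefinite. Hence
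\[
\mu'I\preceq B\preceq A\preceq\beta'I,\qquad BA=(\beta'+\mu')B-\beta'\mu'I=\frac{\beta'^2-\mu'^2}{4}\big((q_\gamma+q_\gamma^{-1})I-J\big).
\]
Let $x^*$ be the positive multiple of $(q_\gamma,q_\gamma^2,\dots,q_\gamma^N,0,\dots,0)$ with norm $\min\{R,r\}$. Checking the last identity row by row gives $BAx^*\in\spn(e_1)$.

\paragraph{Step 2: gluing the Hessians.}
Let $\chi(v)=h(\|v\|)$, where $h(0)=h'(0)=0$ and $h''(t)=\min\{1,[2-t]_+\}$. Then $\chi(v)=\frac12\|v\|^2$ on the unit ball. Everywhere, $\nabla\chi(v)$ is a multiple of $v$ of norm at most $3/2$, and $0\preceq\nabla^2\chi\preceq I$. The Hessian of $\chi$ is $\cO(1)$-Lipschitz in every dimension. Put
\[
H(x)=4\beta r^2\,\chi\Big(\frac{D^{1/2}x}{2r\sqrt\beta}\Big)-\langle Ax^*,x\rangle.
\]
Then $H(0)=0$, $\|\nabla H\|\le4\beta r$, $0\preceq\nabla^2H\preceq D$, and $\nabla^2H$ is $\cO(\beta/r)$-Lipschitz.

Let $\omega:\R^d\to[0,1]$ be a smooth radial function with $\omega=1$ for $\|x\|\le\rho/4$ and $\omega=0$ for $\|x\|\ge\rho/2$. We can take $\|\nabla^k\omega\|=\cO(\rho^{-k})$ for $k\le3$. Define
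\[
F(x)=\tfrac12x^\top Bx+\omega(x)H(x).
\]
The product rule gives
\[
\nabla^2F=B+\omega\nabla^2H+E,\qquad E=\nabla\omega\nabla H^\top+\nabla H\nabla\omega^\top+H\nabla^2\omega,
\]
and $\|E\|=\cO(\beta r/\rho)$. Choose $c$ so small that $\|E\|\le\gamma$ and $2r<\rho/4$. Since $B\preceq B+\omega\nabla^2H\preceq A$, we get $\mu I\preceq\nabla^2F\preceq\beta I$. The Lipschitz constant of $\nabla^2F$ is $\cO(\beta/r+\beta/\rho+\beta r/\rho^2)=\cO(\beta/r)$, which is at most $M$ for large $C$. Finally,
\begin{equation}\label{eq:near}
\nabla F(x)=A(x-x^*)\qquad\text{for }\|x\|\le2r.
\end{equation}
So $x^*$ is the minimizer of $F$, and $F\in\cF(\beta,\mu,M,R)$.

\paragraph{Step 3: what one SAM step reveals.}
We have $G_F(x^*)=0$. For $x\ne x^*$, let $y=x+\rho u(x)$. Convexity gives
\[
\|y-x^*\|\ge\langle u(x),x-x^*\rangle+\rho\ge\rho.
\]
Thus $\|y\|>\rho/2$, and
\[
G_F(x)=By=Bx+\frac{\rho}{\|\nabla F(x)\|}\,B\nabla F(x).
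\]
At every point, $\nabla F(x)\in\spn(x,Bx,Dx,Ax^*)$. By Step~1,
\[
G_F(x)\in\spn(x,Bx,B^2x,e_1).
\]
If $\|x\|<2r$, then \eqref{eq:near} improves this to $G_F(x)\in\spn(x,Bx,e_1)$. The matrix $B$ is tridiagonal on the first $N$ coordinates and scalar on the others. Hence Lemma~\ref{lem:rot} applies with $\bar r=2r$.

\paragraph{Step 4: the remaining error.}
Take $U$ and $k$ from the lemma. The minimizer of $f$ is $Ux^*$. Since $\|x_t\|\ge2r$ implies $\|x_t-Ux^*\|\ge r$, we have $k\le T+T'\le N/2$. Coordinates $k+1,\dots,N$ of $U^\top x_T$ vanish, so
\[
\frac{\|x_T-Ux^*\|^2}{\|x^*\|^2}\ \ge\ \frac{q_\gamma^{2k}-q_\gamma^{2N}}{1-q_\gamma^{2N}}\ \ge\ q_\gamma^{2k}\,\frac{1-q_\gamma^{N}}{1-q_\gamma^{2N}}\ \ge\ \frac12\,q_\gamma^{2(T+T')}.
\]
Taking square roots proves the theorem. \qed

\subsection{Upper Bound (Proof of Theorem~\ref{thm:ub})}\label{app:ub}

Replacing $f(x)$ by $f(\rho x)/(\beta\rho^2)$, we may assume $\beta=\rho=1$ and $\mu=1/\kappa\le1/2$. Let $\Lambda=\kappa+M$. We write $\OL(\theta)$ for a quantity of norm at most $\Lambda^{\cO(1)}\theta$. A number is called \emph{small} if it is at most $\Lambda^{-C}$ for a sufficiently large universal $C$.

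Let $A=\nabla^2f(x^*)$. For $z\ne0$, define
\[
u_z=\frac{Az}{\|Az\|},\qquad B_z=\nabla^2f(x^*+u_z),\qquad K_z=B_z(I-u_zu_z^\top)A.
\]
These are unchanged when $z$ is multiplied by a positive number. We have $K_zz=0$, and for every $h$,
\begin{equation}\label{eq:kernel}
\|K_zh\|\ \ge\ \mu\min_{t\in\R}\|A(h-tz)\|\ \ge\ \mu^2\dist(h,\R z).
\end{equation}

\begin{lemma}\label{lem:lin}
If $\theta$ is small, $0<\|z\|\le\theta$, and $\|x-x^*-z\|\le\theta\|z\|$, then
\[
u(x)=u_z+\OL(\theta),\qquad \|Az\|\,DG_f(x)=K_z+\OL(\theta).
\]
\end{lemma}

\begin{proof}
Taylor's theorem gives $\nabla f(x)=Az+\OL(\theta\|z\|)$. Since $\|Az\|\ge\mu\|z\|$, we obtain $u(x)=u_z+\OL(\theta)$ and $\|Az\|/\|\nabla f(x)\|=1+\OL(\theta)$. The Lipschitz Hessian then gives $\nabla^2f(x)=A+\OL(\theta)$ and $\nabla^2f(x+u(x))=B_z+\OL(\theta)$. Substitute these into \eqref{eq:jac}. The identity term there contributes at most $\|Az\|\le\theta$.
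\end{proof}

The next lemma is where the rate $q$ arises. It needs no information about the eigenvalues of $K$ itself.

\begin{lemma}\label{lem:krylov}
Let $A$ and $B$ be symmetric with spectra in $[\mu,1]$. Let $u$ and $v$ be unit vectors, and put $K=B(I-uu^\top)A$. Let $n\ge\kappa$ and $\|E\|\le1/(12\sqrt\kappa\,n^2)$. If a subspace $\cK$ contains $(K+E)^kv$ for $0\le k<n$, then
\[
|\langle B^{-1}u,v\rangle|\,\dist(A^{-1}u,\cK)=\cO\big(\kappa n^4q^n+\kappa^6\|E\|\big).
\]
\end{lemma}

\begin{proof}
For complex $\zeta$ with $0<|\zeta|\le1-1/n$, put
\[
\lambda=\lambda(\zeta)=\frac{1+\mu^2}{2}-\frac{1-\mu^2}{4}\big(\zeta+\zeta^{-1}\big).
\]
Note that $\lambda(q)=0$ and $q\le1-1/n$. For real $\varphi$,
\[
|\zeta+\zeta^{-1}-2\cos\varphi|=\frac{|\zeta-e^{i\varphi}|\,|\zeta-e^{-i\varphi}|}{|\zeta|}\ge\frac1{n^2}.
\]
So $\lambda$ is at distance at least $3/(16n^2)$ from $[\mu^2,1]$. The matrix $BA$ is similar, through $B^{1/2}$, to the symmetric matrix $B^{1/2}AB^{1/2}$, whose spectrum lies in $[\mu^2,1]$. Hence $\|(\lambda I-BA)^{-1}\|\le6\sqrt\kappa\,n^2$. It follows that $Q=(\lambda I-BA-E)^{-1}$ exists and satisfies $\|Q\|\le12\sqrt\kappa\,n^2$.

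Let $a=Bu$ and $b=Au$, so that $K=BA-ab^\top$. Define
\[
\Phi(\zeta)=(1+b^\top Qa)\,Qv-(b^\top Qv)\,Qa.
\]
This function is holomorphic, with $\|\Phi\|=\cO(\kappa n^4)$. Multiplying by $Q^{-1}+ab^\top$ gives
\[
(\lambda I-K-E)\,\Phi=(1+b^\top Qa)\,v.
\]
For $\zeta$ near $0$, $|\lambda|$ is large, and therefore
\[
\Phi=(1+b^\top Qa)\sum_{k\ge0}\lambda^{-k-1}(K+E)^kv.
\]
Let $\Pi$ be the orthogonal projection onto $\cK^\perp$. It annihilates the first $n$ terms, so $\zeta^{-n}\Pi\Phi(\zeta)$ extends holomorphically to $\zeta=0$. The maximum principle gives
\[
\|\Pi\Phi(q)\|\le q^n(1-1/n)^{-n}\,\cO(\kappa n^4)=\cO(\kappa n^4q^n).
\]

At $\zeta=q$ we have $Q=Q_0+\cO(\kappa^4\|E\|)$, where $Q_0=-A^{-1}B^{-1}$ has norm at most $\kappa^2$. Now $Q_0a=-A^{-1}u$, $b^\top Q_0a=-1$, and $b^\top Q_0v=-\langle B^{-1}u,v\rangle$. Thus
\[
\Phi(q)=-\langle B^{-1}u,v\rangle\,A^{-1}u+\cO(\kappa^6\|E\|).
\]
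Applying $\Pi$ proves the lemma.
\end{proof}

To use Lemma~\ref{lem:krylov}, we need a starting vector $v$ for which $\langle B^{-1}u,v\rangle$ is bounded away from zero. Two queries provide one.

\begin{lemma}\label{lem:start}
Let $\alpha$ be small and let $\|\bar x-x^*\|\le\alpha^3$. Put $w=G_f(\bar x+\alpha e_1)-G_f(\bar x+\alpha^2e_1)$. Then $w\ne0$, and $v_1=w/\|w\|$ satisfies
\[
\langle B_z^{-1}u_z,v_1\rangle\ge\mu\alpha/6\qquad\text{whenever }\|z-\sigma e_1\|\le\alpha\sigma\text{ for some }\sigma>0.
\]
\end{lemma}

\begin{proof}
Write $u_0=u_{e_1}$ and $B_0=B_{e_1}$. Let $u'$ and $u''$ be the ascent directions at the two query points. By Lemma~\ref{lem:lin}, both equal $u_0+\OL(\alpha)$. So both perturbed points are within $\OL(\alpha)$ of $x^*+u_0$, and their difference is
\[
\Delta=(\alpha-\alpha^2)e_1+u'-u''=\OL(\alpha).
\]
Hence $w=B_0\Delta+\OL(\alpha^2)$.

Every unit vector $u$ satisfies $\langle u_0,u\rangle=1-\frac12\|u-u_0\|^2$, so $\langle u_0,u'-u''\rangle=\OL(\alpha^2)$. Also $\langle u_0,e_1\rangle\ge\mu$. For $z$ as in the statement, $B_z^{-1}u_z=B_0^{-1}u_0+\OL(\alpha)$. Therefore
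\[
\langle B_z^{-1}u_z,w\rangle=\langle u_0,\Delta\rangle+\OL(\alpha^2)\ge\mu\alpha-\OL(\alpha^2)\ge\mu\alpha/2.
\]
It remains to note that $\|w\|\le\|\Delta\|\le3$.
\end{proof}

From now on, fix $\alpha=\Lambda^{-C}\le1/4$ for which Lemma~\ref{lem:start} holds. Factors of $1/\alpha$ can then be absorbed into $\OL$.

\begin{lemma}\label{lem:round}
Let $n\ge\kappa$ be such that $\varepsilon_n=n^4q^n$ is small. Suppose the optimizer knows $v_1$, and knows $\bar x$ and $r>0$ with $\|\bar x-x^*\|\le r\le\alpha q^n/3$. Then it can compute a point within $\OL(\varepsilon_nr)$ of $x^*$ using at most $n+4$ queries, all within $3r/\alpha$ of $x^*$.
\end{lemma}

\begin{proof}
Let $\sigma=r/\alpha$, $x'=\bar x+\sigma e_1$, $z=x'-x^*$, and $\hat z=z/\|z\|$. Then
\[
\|z-\sigma e_1\|\le\alpha\sigma,\qquad \tfrac34\sigma\le\|z\|\le\tfrac54\sigma,\qquad \langle\hat z,e_1\rangle\ge\tfrac35.
\]
For a unit vector $v$, write
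\[
\delta(x,v)=\frac{G_f(x+q^nr\,v)-G_f(x)}{q^nr}.
\]
Applying Lemma~\ref{lem:lin} with $\theta=q^n$ along the segment gives
\begin{equation}\label{eq:fd}
\|Az\|\,\delta(x',v)=K_zv+\OL(q^n).
\end{equation}

\emph{The direction of $z$.}
Starting from $v_1$, compute $\delta_i=\delta(x',v_i)$. Let $v_{i+1}$ be the normalized component of $\delta_i$ orthogonal to $v_1,\dots,v_i$. Stop after computing $\delta_n$, or earlier if this component is zero. Let $\cK$ be the span of the vectors $v_i$ that were queried.

Define $E$ by $(K_z+E)v_i=\|Az\|\delta_i$ and $E=0$ on $\cK^\perp$. By \eqref{eq:fd}, $\|E\|=\OL(\sqrt n\,q^n)$, which is at most $1/(12\sqrt\kappa\,n^2)$ because $\varepsilon_n$ is small. By construction, $\cK$ contains $(K_z+E)^kv_1$ for all $k<n$. The vector $A^{-1}u_z$ is a multiple of $\hat z$ with norm at least $1$. So Lemmas~\ref{lem:krylov} and~\ref{lem:start} give
\[
\dist(\hat z,\cK)=\OL(\varepsilon_n).
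\]

The optimizer now computes a unit vector $h=\sum_ic_iv_i$ that minimizes $\|\sum_ic_i\delta_i\|$, with its sign chosen so that $\langle h,e_1\rangle\ge0$. This $h$ minimizes $\|(K_z+E)h\|$ over unit vectors in $\cK$. Since $K_z\hat z=0$, the minimum is $\OL(\varepsilon_n)$. By \eqref{eq:kernel}, $h$ is within $\OL(\varepsilon_n)$ of $\pm\hat z$. The sign convention then gives
\[
h=\hat z+\OL(\varepsilon_n).
\]

\emph{The length of $z$.}
Choose a unit vector $v\perp h$, which exists because $d\ge2$. By \eqref{eq:kernel}, $\|K_zv\|\ge\mu^2/2$. Let $x''=x'+\sigma h$ and $\lambda=1+\sigma/\|z\|\in[\frac95,\frac73]$. Then
\[
x''-x^*=\lambda z+\OL(\varepsilon_n\|z\|),\qquad \|\lambda z\|\le3\sigma\le q^n.
\]
Lemma~\ref{lem:lin}, applied to $\lambda z$, gives $\lambda\|Az\|\,\delta(x'',v)=K_zv+\OL(\varepsilon_n)$. Comparing this with \eqref{eq:fd},
\[
\hat\lambda:=\frac{\|\delta(x',v)\|}{\|\delta(x'',v)\|}=\lambda+\OL(\varepsilon_n),\qquad\text{so}\qquad \frac{\sigma}{\hat\lambda-1}=\|z\|\big(1+\OL(\varepsilon_n)\big).
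\]
The optimizer outputs
\[
x'-\frac{\sigma}{\hat\lambda-1}\,h=x^*+\OL(\varepsilon_nr).
\]
It used at most $n+1$ queries for the direction and three more for the length. All of them lie within $3\sigma$ of $x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Since $p>q$, we can fix $n$ so large that Lemma~\ref{lem:round} applies and its error bound is at most $p^{n+4}r$. Let $r_0=\min\{\alpha^3,\alpha q^n/3\}$.

The optimizer first runs $x_{t+1}=x_t-\eta G_f(x_t)$ from $x_0=0$, with $\eta\le1/2$. In our normalization, Lemma~B.3 of Si and Yun~\cite{siyun} implies
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2+\frac{\eta^2}{2}.
\]
Strong convexity then gives $\|x_t-x^*\|^2\le\kappa(1-\eta\mu)^tR^2+\eta\kappa^2$. Take $\eta=r_0^2/(2\kappa^2)$. The iterates stay bounded, and they come within $r_0$ of $x^*$ after a number of steps that is independent of $f$ and $d$.

Next, the optimizer computes $v_1$ once, by Lemma~\ref{lem:start}. It then applies Lemma~\ref{lem:round} repeatedly, with $r=r_0p^{k(n+4)}$ in round $k=0,1,\dots$. Each round takes at most $n+4$ steps, and the queries of round $k$ lie within $3r_0p^{k(n+4)}/\alpha$ of $x^*$. Hence $p^{-t}\|x_t-x^*\|$ is bounded uniformly in $t$, $f$ and $d$.
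\end{proof}

\section{Proof for Smooth and Convex Functions (Proof of Theorem~\ref{thm:cvx})}\label{app:cvx}

\subsection{The Hard Function}

Fix integers $N\ge m\ge1$, and let $\Sigma$ be the probability simplex in $\R^N$. For $s>0$, define
\[
S_s(z)=\max_{\pi\in\Sigma}\Big\{\langle\pi,z\rangle-\frac s2\|\pi\|^2\Big\},\qquad
\bar S(z)=\max_{\pi\in\Sigma,\ \max_i\pi_i\le1/m}\Big\{\langle\pi,z\rangle-\frac m2\|\pi\|^2\Big\}.
\]
These functions are convex, and are $\frac1s$-smooth and $\frac1m$-smooth respectively. Both are at most $z_{\max}=\max_iz_i$, and $S_s(z)\ge z_{\max}-s/2$. Their gradients are the maximizers $\pi$, which have the form
\begin{equation}\label{eq:thresh}
\partial_iS_s(z)=\frac{[z_i-\theta]_+}{s},\qquad \partial_i\bar S(z)=\frac{\min\{1,[z_i-\bar\theta]_+\}}{m}
\end{equation}
for thresholds $\theta$ and $\bar\theta$ that depend on $z$.

Let $\psi(t)=\max_{0\le\lambda\le1}\{\lambda t-m\lambda^2/2\}$. Then $\psi'(t)=\min\{1,[t/m]_+\}$ and $[t]_+-m/2\le\psi(t)\le[t]_+$. Put $s_0=100m^2$ and define
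\[
a=\frac12S_{s_0}+\Big(\frac12-\frac1{4m}\Big)\bar S+\frac1{4m}S_1,\qquad b=S_m-12m,\qquad F=b+\psi(a-b).
\]
The function $F=\max_{0\le\lambda\le1}\{\lambda a+(1-\lambda)b-m\lambda^2/2\}$ is convex, and $a-m/2\le F\le z_{\max}$. Its gradient is
\begin{equation}\label{eq:mix}
\nabla F=\lambda\nabla a+(1-\lambda)\nabla S_m,\qquad \lambda=\psi'(a-b).
\end{equation}
Both $a$ and $b$ are $\frac1m$-smooth, and $\|\nabla a-\nabla b\|^2\le2$. So $F$ is $\frac3m$-smooth.

Each gradient in \eqref{eq:thresh} and \eqref{eq:mix} is a probability vector that is \emph{ordered like} $z$: if $z_i\ge z_k$, then its $i$-th entry is at least its $k$-th entry.

We evaluate $F$ at $z=x-\iota$, where $\iota=(1,2,\dots,N)$. Suppose that $x\in V_j$, $\ell>j$, and $\ell+10m-1\le N$. Testing each maximum with the uniform distribution on $\{\ell,\dots,\ell+10m-1\}$ gives
\begin{equation}\label{eq:alow}
a(z)\ \ge\ z_\ell-5m-\frac{s_0}{20m}\ =\ z_\ell-10m.
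\end{equation}

\subsection{One SAM Step Reveals One Coordinate}

\begin{lemma}\label{lem:chain}
Let $\rho\ge2000\,m^{3/2}$, $j+10m+1\le N$, and $x\in V_j$. Then $G_F(x-\iota)\in V_{j+1}$.
\end{lemma}

\begin{proof}
Put $z=x-\iota$, $g=\nabla F(z)$, $\tau=\rho/\|g\|$, $y=z+\tau g$, and $\ell=j+2$. The vector $y$ is ordered like $z$, so $y_i\le y_\ell$ for all $i\ge\ell$. It therefore suffices to prove $\partial_\ell F(y)=0$. Suppose instead that $\partial_\ell F(y)>0$.

For $v\in\R^N$, let $X(v)=\sum_i[v_i-v_\ell]_+$. This functional is additive on nonnegative combinations of vectors ordered like $z$. In particular, $X(y)\ge\tau X(g)$. It equals $1$ on any probability vector whose $\ell$-th entry is zero. By \eqref{eq:thresh},
\begin{equation}\label{eq:leak}
\partial_\ell S_s(v)>0\ \Longrightarrow\ X(v)<s,\qquad\quad
\partial_\ell\bar S(v)>0\ \Longrightarrow\ \sum_i\min\{1,[v_i-v_\ell]_+\}<m.
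\end{equation}

\emph{Step 1: the gradient at $z$.}
Let $\lambda$ be the weight in \eqref{eq:mix} at the point $z$. Since $z_{\ell-1}=z_\ell+1$, \eqref{eq:leak} gives $\partial_\ell S_1(z)=0$. If $\lambda<1$, then $b(z)>a(z)-m$. In that case \eqref{eq:alow} gives $z_{\max}\ge S_m(z)>z_\ell+m$, so $\partial_\ell S_m(z)=0$ as well. Consequently,
\begin{equation}\label{eq:Xg}
X(g)\ \ge\ 1-\lambda+\frac{\lambda}{4m}\ \ge\ \frac1{4m}.
\end{equation}
For $0\le i<m$, \eqref{eq:thresh} gives $\partial_{\ell+i}S_{s_0}(z)\ge\partial_\ell S_{s_0}(z)-1/m$. These $m$ entries sum to at most $1$, so $\partial_\ell S_{s_0}(z)\le2/m$. Also $\partial_\ell\bar S(z)\le1/m$. Hence $g_\ell\le2/m$.

\emph{Step 2: the coordinates near the top of $y$.}
Let $I=\{i:y_i\ge y_{\max}-50m\}$. We claim that
\begin{equation}\label{eq:wide}
a(y)>b(y)\ \Longrightarrow\ \nabla S_{s_0}(y)\text{ is supported in }I,\text{ and }|I|>2m.
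\end{equation}
Indeed, $a(y)\le\frac12S_{s_0}(y)+\frac12y_{\max}$ and $b(y)\ge y_{\max}-12.5m$. So $a(y)>b(y)$ implies $S_{s_0}(y)>y_{\max}-25m$. With $\pi=\nabla S_{s_0}(y)$, this forces $\frac{s_0}{2}\|\pi\|^2<25m$, that is, $\|\pi\|^2<1/(2m)$. Thus $\pi$ has more than $2m$ nonzero entries. By \eqref{eq:thresh}, its threshold is
\[
\theta=S_{s_0}(y)-\frac{s_0}{2}\|\pi\|^2>y_{\max}-50m.
\]
This proves \eqref{eq:wide}.

Next we show that
\begin{equation}\label{eq:top}
y_{\max}-y_\ell\le51m.
\end{equation}
At least one of the four gradients that make up $\nabla F(y)$ has positive weight and a positive $\ell$-th entry. If it is $\nabla S_1$ or $\nabla S_m$, then \eqref{eq:top} follows from \eqref{eq:leak}. Otherwise $a(y)>b(y)$, and \eqref{eq:wide} applies. If it is $\nabla S_{s_0}$, then $\ell\in I$. If it is $\nabla\bar S$ and \eqref{eq:top} fails, then $y_i\ge y_\ell+1$ for all $i\in I$, which contradicts \eqref{eq:leak}.

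\emph{Step 3: the amplification $\tau$ is large.}
We have $\|g\|^2\le g_{\max}$. If $g_{\max}\ge4/m$, then $g_\ell\le g_{\max}/2$ by Step~1, and
\[
y_{\max}-y_\ell\ \ge\ \tau(g_{\max}-g_\ell)\ \ge\ \frac\rho2\sqrt{g_{\max}}\ \ge\ 2000m.
\]
This contradicts \eqref{eq:top}. So $\|g\|<2/\sqrt m$, and $\tau\ge1000m^2$.

By \eqref{eq:Xg}, $X(y)\ge250m$. Then \eqref{eq:leak} gives $\partial_\ell S_1(y)=\partial_\ell S_m(y)=0$. It follows that $a(y)>b(y)$, so $|I|>2m$. It also follows that $\partial_\ell S_{s_0}(y)>0$ or $\partial_\ell\bar S(y)>0$. In the first case, $X(y)<100m^2$. In the second, \eqref{eq:leak} and \eqref{eq:top} give $X(y)<51m^2$. Either way,
\[
X(g)\le X(y)/\tau<1/10.
\]

\emph{Step 4: the contradiction.}
By \eqref{eq:Xg}, we now have $\lambda>9/10$. So $\nabla\bar S(z)$ has weight at least $\lambda/4>1/5$ in $g$. Since $X(g)<1/10$, this forces $\partial_\ell\bar S(z)>0$. As $z_{\max}\ge z_\ell+1$, the entry of $\nabla\bar S(z)$ at a largest coordinate of $z$ equals $1/m$.

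At most $2m$ indices satisfy $\partial_i\bar S(z)\ge1/(2m)$. Every other index satisfies
\[
y_{\max}-y_i\ \ge\ \tau\cdot\frac15\cdot\frac1{2m}\ \ge\ 100m,
\]
and so lies outside $I$. Thus $|I|\le2m$, which contradicts Step~3.
\end{proof}

\subsection{Completing the Proof}

\paragraph{Case A: $T\ge8T_\rho$.}
Take $N=20T$, $m=\lfloor T/(8T_\rho)\rfloor$, and $\delta=R/N^{3/2}$. Note that $1\le m\le T$. Define
\[
f_0(x)=\frac{\beta\delta^2m}{4}\,\psi\big(F(x/\delta-\iota)+N\big),
\]
and extend it to $\R^d$ by ignoring the other coordinates. The function $\psi(F+N)$ is convex and $\frac4m$-smooth, so $f_0$ is convex and $\beta$-smooth. It is nonnegative, and it vanishes at $-\delta N(1,\dots,1)$, a point of norm $R$.

For $x\in V_{2T}$, apply \eqref{eq:alow} with $\ell=2T+1$. This gives $F(x/\delta-\iota)+N\ge6T$, and hence
\[
f_0(x)\ \ge\ \frac{\beta\delta^2m}{4}\cdot5T\ =\ \Omega\Big(\frac{\beta R^2m}{T^2}\Big)\ =\ \Omega\Big(\frac{\beta R^2}{T\,T_\rho}\Big).
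\]

The gradient $\nabla f_0(x)$ is always a nonnegative multiple of $\nabla F(x/\delta-\iota)$, and it is a positive multiple on $V_{2T}$. So on $V_{2T}$, $G_{f_0}(x)$ is a multiple of $G_F(x/\delta-\iota)$ computed with perturbation size $\rho/\delta$. Our choice of $m$ gives $160m\le N(\rho/R)^{2/3}$, and therefore
\[
\rho/\delta\ \ge\ (160m)^{3/2}\ \ge\ 2000\,m^{3/2}.
\]
By Lemma~\ref{lem:chain}, Lemma~\ref{lem:rot} applies with $\bar r=\infty$. After the rotation, the first block of $x_T$ lies in $V_T\subset V_{2T}$, and the bound follows.

\paragraph{Case B: $T<8T_\rho$.}
We use the quadratic from the proof of Theorem~2.1.7 in~\cite{nesterov}, on $\R^{4T+1}$ and scaled so that $\|x^*\|=R$. It is convex and $\beta$-smooth, its gradient maps $V_j$ into $V_{j+1}$, and its error on $V_{2T}$ is at least $3\beta R^2/(32(2T+1)^2)$. Its virtual gradient map sends $V_j$ into $V_{j+2}$. Lemma~\ref{lem:rot} with $\bar r=0$ thus gives error $\Omega(\beta R^2/T^2)$. Since $T\le8\min\{T,T_\rho\}$ in this case, the theorem follows. \qed

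\end{document}
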